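\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\pen{pen}
\DeclareMathOperator*\argmin{arg\,min}
\def\bA{\mathbf{A}}\def\bC{\mathbf{C}}\def\bF{\mathbf{F}}\def\bI{\mathbf{I}}
\def\bM{\mathbf{M}}\def\bR{\mathbf{R}}\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}
\def\bff{\mathbf{f}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bOmega{\boldsymbol{\Omega}}\def\bTheta{\boldsymbol{\Theta}}
\def\bPi{\boldsymbol{\Pi}}\def\bXi{\boldsymbol{\Xi}}\def\bDelta{\boldsymbol{\Delta}}
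\def\bxi{\boldsymbol{\xi}}\def\bmu{\boldsymbol{\mu}}
\def\cF{\mathcal{F}}\def\what{\widehat}\def\wtilde{\widetilde}\def\ve{\varepsilon}

\begin{document}
\title{Sparse Network Estimation from the Zeros of Compositional Data via Convex Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequencing data are compositional and full of zeros, and whether a taxon is detected depends on the rest of its sample. We determine how well a sparse network of absolute abundances can be learned from the zeros alone. We assume that the $p$ abundances have a dependency graph of degree less than $s$. Their distribution is otherwise arbitrary, and the unknown detection threshold of each of $n$ independent samples may be any function of the entire dataset. The model covers closure, multinomial sampling at any depth, and structural zeros. A polynomial-time estimator, which need not know $s$, recovers the fixed-threshold covariances of the detection indicators, averaged over the samples, with squared Frobenius error $O(sp\log p/n+s^2)$. For thresholded abundances with a Gaussian copula, it recovers the basis correlations themselves at this rate, provided that detection probabilities are bounded away from 0 and 1 and correlations from $\pm1$. For both targets the rate is minimax whenever $s\ge2$ and $n\ge s\log p$. A variant attains any fixed entrywise accuracy from $O(\log p)$ samples outside an exceptional set of $O(s)$ taxa. The main tools are a maximal inequality that holds for all thresholds at once and a semidefinite program that sorts the samples by their unobserved thresholds.
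\end{abstract}

\section{Introduction}
A central aim of microbial ecology is to learn which taxa occur together and which exclude each other. The question concerns the absolute abundances $\bW=(W_1,\dots,W_p)^T$, known as the basis, while sequencing informs only on the composition $X_j=W_j/\sum_iW_i$. Division by the total creates correlations of its own, and the standard remedy is to work with log-ratios (Aitchison 1982; Friedman and Alm 2012).

Cao, Lin, and Li (2019) explained why this remedy succeeds in high dimensions. If the covariance matrix of $\log\bW$ has bounded entries and at most $s$ nonzero entries per row, then the centered log-ratio covariance matrix is within $O(s/p)$ of it entrywise. Thresholding the sample version gives their COAT estimator. This theory has been extended to heavy tails (He et al.\ 2021), several populations (Molstad, Ekvall, and Suder 2024), and precision matrices (Zhang, Wang, and Lin 2023).

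The argument requires positive, exactly observed proportions, because the logarithm is what makes the unknown total an additive effect. In real count tables most entries are often zero. Cao, Lin, and Li replaced the zeros in their data by 0.5. They left the direct treatment of sampling and structural zeros open, naming identifiability and computation as the obstacles. Both obstacles are real. A taxon is detected when its abundance exceeds a threshold set by the sequencing depth and by all the other taxa. That threshold is unobserved, varies between samples, affects each taxon through a different nonlinear curve, and is itself a function of the abundances under study.

In this article, we show that the network can be recovered without any model for the threshold. We let the thresholds be arbitrary functions of the whole dataset and assume only that the basis has a dependency graph of degree less than $s$. From the detection indicators, we estimate their covariances at fixed absolute thresholds with squared Frobenius error of order
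\begin{equation}\label{eq:rate}
\frac{sp\log p}{n}+s^2.
\end{equation}
For a Gaussian copula with nondegenerate correlations and detection probabilities, the same bound holds for the basis correlations. For both targets, \eqref{eq:rate} is the minimax rate for all $2\le s\le p$ and $n\ge s\log p$. The second term is the full cost of the unknown thresholds. It corresponds to the loss of one clique of $s$ taxa, however large $p$ is. Consequently, for large $p$ and $s\log p\le n\le p\log p/s$, one bit per taxon gives the same minimax rate as the absolute abundances. The upper bound also applies to the log-basis covariances of Cao, Lin, and Li when only multinomial counts are observed, for a log-normal basis with independent structural zeros and expected counts of constant order.

Two ideas lead to these results. First, the sets of taxa detected at different thresholds are nested. A maximal inequality then limits the distortion that any choice of thresholds can cause, with a constant free of the dimension. Second, it suffices to sort the samples approximately by their thresholds. We do so by a semidefinite program that is accurate up to a constant multiple of the spectral norm of the noise, with no smoothness or separation assumption.

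The closest work on zeros takes other routes. Zhang, Wang, and Lin (2023, sec.~5) treat sampling zeros by first estimating the positive composition, and Kaul, Davidov, and Peddada (2016) treat structural zeros through a missing-data structure. Fan et al.\ (2017) and Yoon, Carroll, and Gaynanova (2020) estimate latent Gaussian correlations from binary or truncated data, with cutoffs that are the same for all samples. Factor adjustment (Fan, Liao, and Mincheva 2013; Shah et al.\ 2020) removes linear effects that are uncorrelated with the remaining variation. Adjusting for the number of positive responses in a sample is an old idea in ecology (Connor and Simberloff 1979) and item response theory (Ramsay 1991; Zhang and Stout 1999). To our knowledge, no rate was previously known for thresholds that depend arbitrarily on the abundances.

Our sorting step is an instance of statistical seriation (Flammarion, Mao, and Rigollet 2019; Mao, Pananjady, and Wainwright 2020), under a different loss and with noise that depends on the order. Doubly stochastic relaxations for seriation were used by Fogel et al.\ (2013). We obtained ours by linearizing an identifiability argument, a strategy borrowed from sum-of-squares methods (Hopkins and Li 2018; Kothari, Steinhardt, and Steurer 2018).

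Section 2 sets up the model and examines identifiability, and Section 3 constructs the estimator. Section 4 gives the upper and lower bounds, and Section 5 discusses their limitations. Proofs are in the Appendix.

\section{Identifiability under Unknown Exposure}
Throughout, $n,p\ge2$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms. For a symmetric matrix $\bA$, let $\|\bA\|_F^2=\sum_{i\ne j}a_{ij}^2$, and let $d(\bA)$ be the largest number of nonzero off-diagonal entries in a row. Diagonal entries are not part of the network and will not be estimated.

We call the measuring effort per unit of absolute abundance the \emph{exposure}. What would be recorded for taxon $j$ at exposure $t\ge0$ is a random path
\[
\bZ_j(t)=(Z_{j1}(t),\dots,Z_{j\ell}(t))^T\in[0,1]^\ell
\]
with nondecreasing, right-continuous coordinates. The number $\ell$ is fixed, and $\ell=1$ for presence--absence data. Let $\bZ(\cdot)$ stack the $p$ paths, and let $\bZ^{(1)}(\cdot),\dots,\bZ^{(n)}(\cdot)$ be independent copies. We observe only
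\begin{equation}\label{eq:model}
\bz_k=\bZ^{(k)}(T_k),\quad k=1,\dots,n.
\end{equation}
The exposures $T_1,\dots,T_n\in[0,\infty)$ are unknown and may depend in any way on all the paths and on further variables. Any fixed subset of the taxa again follows \eqref{eq:model}, with the omitted taxa free to influence the exposures.

\begin{example}[Detection limits]\label{ex:limit}
Let $W_j\ge0$, $\ell=1$, and $Z_{j1}(t)=I(tW_j\ge1)$. The exposure $T=1/(x_0\sum_iW_i)$ gives the indicators $I(X_j\ge x_0)$, where the limit $x_0$ may vary between samples. More generally, the model includes every rule that reports the taxa whose abundance exceeds some positive level. That level may result from any monotone distortion or normalization of the sample, even one computed from all samples.
\end{example}

\begin{example}[Read counts]\label{ex:count}
Let $N_j(t)=\mathcal{N}_j(tW_j)$, where the $\mathcal{N}_j$ are independent unit-rate Poisson processes, independent of $\bW$ and of the depth $D$. The depth may depend on $\bW$. Suppose $\sum_jW_j>0$, and let $T$ be the first time at which $\sum_jN_j(t)=D$. Given $\bW$ and $D$, the counts $N_j(T)$ are exactly multinomial with size $D$ and probabilities $\bX$. We take $Z_{ja}(t)=I(N_j(t)\ge a)$ for $a\le\ell$. Structural zeros are the events $W_j=0$.
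\end{example}

For a nonrandom exposure $t$, define
\[
\bF_j(t)=E\bZ_j(t),\quad G_{ij}(t)=EZ_{i1}(t)Z_{j1}(t),\quad c_{ij}(t)=\Cov\{Z_{i1}(t),Z_{j1}(t)\}.
\]
The \emph{co-occurrence matrix} $\bC_0$ has entries $c_{ij}^0=n^{-1}\sum_kc_{ij}(T_k)$. It averages the covariances that would be seen if each exposure were applied to a fresh community. In both examples, $c_{ij}(t)$ is a property of the absolute abundances and vanishes when $W_i$ and $W_j$ are independent. In Example \ref{ex:count} it equals $\Cov(e^{-tW_i},e^{-tW_j})$. For a log-normal basis and $t>0$, it has the sign of $\Cov(\log W_i,\log W_j)$.

To see the difficulty, take $\ell=1$ and suppose for a moment that $T$ is independent of the paths. Then
\[
\Cov\{Z_{i1}(T),Z_{j1}(T)\}=Ec_{ij}(T)+\Cov\{F_{i1}(T),F_{j1}(T)\}.
\]
The last term takes the place of the rank-2 component of Cao, Lin, and Li (2019), but it may have full rank. Centering across taxa removes it only if the variables $F_{j1}(T)$ differ by constants. When $T$ depends on the abundances, as it does under closure, even this decomposition fails.

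We call the paths \emph{$s$-sparse} if there is a graph on $\{1,\dots,p\}$, with degrees at most $s-1$, such that $\{\bZ_j(\cdot)\}_{j\in A}$ and $\{\bZ_j(\cdot)\}_{j\in B}$ are independent whenever $A$ and $B$ are disjoint and not joined by an edge. In the examples, the paths inherit this property from $\bW$. Sparsity alone gives approximate identifiability.

\begin{proposition}\label{prop:ident}
Let $\ell=1$. If two models $(\bZ(\cdot),T)$ and $(\bZ'(\cdot),T')$ have $s$-sparse paths, and $\bZ(T)$ and $\bZ'(T')$ have the same law, then
\[
\sum_{i\ne j}\{Ec_{ij}(T)-Ec'_{ij}(T')\}^2\le Cs^2
\]
for an absolute constant $C$.
\end{proposition}

The next result shows that an ambiguity of this order does occur.

\begin{proposition}\label{prop:example}
Let $2\le s\le p$, let $U,\ve_1,\dots,\ve_p$ be independent standard normal variables, and put $T=e^U$. Define $\log W_j=\ve_j$ for all $j$. Define $\log W_j'=2\ve_j+U$ for $j\le s$ and $W_j'=W_j$ for $j>s$. Then $\bW$ and $\bW'$ give identical data in Example \ref{ex:limit}. The components of $\log\bW$ are independent, while the first $s$ components of $\log\bW'$ have pairwise correlation $1/5$.
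\end{proposition}

Closure produces this example when one taxon dominates. Add a taxon of abundance $e^{-U}/x_0$ and apply the limit $x_0$ to the proportions. The exposure then tends to $e^U$ in both models as $x_0\to0$.

\section{A Sparse Network Estimator for Data with Zeros}
We treat several targets together. Let $T_{(1)}\le\dots\le T_{(n)}$ be the ordered exposures. Given a known function $h$ on $[0,1]^{2\ell+1}$ and an interval of ranks $\mathcal{I}\subset\{1,\dots,n\}$, define the symmetric matrix $\bTheta_0$ by
\begin{equation}\label{eq:target}
\theta_{ij}^0=\frac{1}{|\mathcal{I}|}\sum_{r\in\mathcal{I}}h\{\bF_i(T_{(r)}),\bF_j(T_{(r)}),G_{ij}(T_{(r)})\},\quad i<j.
\end{equation}
Taking $h(\bu,\bv,w)=w-u_1v_1$ and all ranks gives $\bC_0$. Section 4.1 shows that other choices give the basis correlations and covariances.

\subsection{Convex Sorting}
If the order of the exposures were known, the moments in \eqref{eq:target} could be estimated by isotonic regression. Sorting by the number of detected taxa is a natural substitute. However, it can miss a group of fewer than $\sqrt p$ taxa that respond to exposure while the others do not. We need an order that suits all weighted counts simultaneously.

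The variables of our program are a doubly stochastic $n\times n$ matrix $\bPi=(\pi_{kr})$, vectors $\by_{kr}\in\mathbb{R}^{\ell p}$, and a symmetric matrix $\bM$. We minimize $\|\bM\|_2$ subject to
\begin{gather}
\sum_{r\le|A|}\sum_{k=1}^n\by_{kr}\le\sum_{k\in A}\sum_{r=1}^n\by_{kr}\quad\text{coordinatewise, for all }A\subset\{1,\dots,n\},\label{eq:major}\\
\bM\succeq\frac1n\sum_{k,r}\frac{(\by_{kr}-\pi_{kr}\bz_k)(\by_{kr}-\pi_{kr}\bz_k)^T}{\pi_{kr}}.\label{eq:lmi}
\end{gather}
When $\pi_{kr}=0$, we require $\by_{kr}=\mathbf{0}$ and omit the term. If $\bPi$ is a permutation matrix that gives sample $k$ rank $r$, then $\by_{kr}$ is the fitted mean of that sample. Constraint \eqref{eq:major} then says that the fitted means increase with rank, and \eqref{eq:lmi} bounds the second moment of the residuals.

This is a semidefinite program of polynomial size. Constraint \eqref{eq:lmi} is a linear matrix inequality by the Schur complement. For each coordinate and each $q=|A|$, constraint \eqref{eq:major} bounds the sum of the $q$ smallest of $n$ linear forms from below, which takes $O(n)$ auxiliary variables and linear inequalities. The cases $q=0,n$ are identities. The choice $\pi_{kr}=1/n$ and $\by_{kr}=r\mathbf{1}/n$, with a large $\bM$, satisfies the remaining constraints strictly. Any feasible point whose objective is within 1 of the minimum will do, and we denote its matrices by $\what\bPi$ and $\what\bM$.

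For every coordinate $(j,a)$, apply nondecreasing least squares regression to the sequence $\sum_k\hat\pi_{kr}z_{kja}$, $r=1,\dots,n$, and collect the fitted values in vectors $\what\bF_{j,r}$. Obtain $\what G_{ij,r}$ in the same way from $\sum_k\hat\pi_{kr}z_{ki1}z_{kj1}$. The pilot estimate $\wtilde\bTheta$ has entries
\[
\tilde\theta_{ij}=\tilde\theta_{ji}=\frac{1}{|\mathcal{I}|}\sum_{r\in\mathcal{I}}h(\what\bF_{i,r},\what\bF_{j,r},\what G_{ij,r}),\quad i<j.
\]

\subsection{Selection of the Network}
A taxon that drives the exposure can corrupt a whole row of $\wtilde\bTheta$, so we restrict degrees instead of thresholding entries. The final estimate is
\begin{equation}\label{eq:est}
\what\bTheta\in\argmin_{\bA}\{\|\wtilde\bTheta-\bA\|_F^2+\lambda\pen(d(\bA))\},\qquad\pen(d)=d^2+\frac{dp\log p}{n},
\end{equation}
where $\bA$ ranges over symmetric matrices with zero diagonal. For each $d$, this amounts to finding a subgraph of maximum weight with degrees at most $d$, for the edge weights $\tilde\theta_{ij}^2$. That problem is solvable in polynomial time (Gabow 1983). The whole procedure is therefore polynomial, given a routine that evaluates $h$. The tuning parameter $\lambda$ is a constant, and $s$ is not an input.

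\section{Theoretical Properties}
\subsection{Assumptions}
The general bounds use two conditions.

\begin{condition}\label{cond:sparse}
The paths are $s$-sparse for some $1\le s\le p$.
\end{condition}

\begin{condition}\label{cond:link}
The function $h$ is twice continuously differentiable, its partial derivatives of orders one and two are bounded by $L$ in absolute value, and $|\mathcal{I}|\ge n/4$.
\end{condition}

Condition \ref{cond:link} concerns only the target, and it holds for $\bC_0$. Nothing is assumed about moments, continuity, evenness of the community, or the exposures. To recover the basis parameters themselves, we use one of the next two conditions. In both, $\eta\in(0,1/2)$ is a known constant and $\mathcal{I}=\{r\colon n/4<r\le3n/4\}$.

\begin{condition}\label{cond:copula}
In Example \ref{ex:limit}, $W_j=g_j(Y_j)$ for unknown nondecreasing functions $g_j\ge0$, and $\bY\sim N_p(\mathbf{0},\bR_0)$. The correlation matrix $\bR_0$ has $d(\bR_0)<s$ and off-diagonal entries in $[-1+\eta,1-\eta]$. Moreover, $\eta\le F_{j1}(T_{(r)})\le1-\eta$ for all $j$ and $r\in\mathcal{I}$.
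\end{condition}

\begin{condition}\label{cond:count}
In Example \ref{ex:count} with $\ell=4$, $W_j=B_je^{Y_j}$ and $\bY\sim N_p(\bmu,\bOmega_0)$. The $B_j$ are Bernoulli variables with unknown means $\kappa_j\ge\eta$, independent of each other and of $\bY$. The matrix $\bOmega_0$ has $d(\bOmega_0)<s$, variances in $[\eta,1/\eta]$, and pairwise correlations in $[-1+\eta,1-\eta]$. Moreover, $|\mu_j+\log T_{(r)}|\le1/\eta$ for all $j$ and $r\in\mathcal{I}$.
\end{condition}

Some restriction on detection probabilities is needed in Condition \ref{cond:copula}, since the indicator of a taxon that is always or never detected carries no information. Only the middle half of the samples is restricted. Condition \ref{cond:count} describes taxa with expected counts of constant order, for which sampling and structural zeros cannot be told apart individually.

\begin{proposition}\label{prop:link}
Each of Conditions \ref{cond:copula} and \ref{cond:count} implies Condition \ref{cond:sparse}. For each, there is a function $h$, depending only on $\eta$ and satisfying Condition \ref{cond:link}, such that $\bTheta_0$ agrees off the diagonal with $\bR_0$ or $\bOmega_0$, respectively.
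\end{proposition}

\subsection{Main Results}
In the next two theorems, the event of high probability depends only on the paths. The conclusions hold on that event for all exposures simultaneously.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Assume Conditions \ref{cond:sparse} and \ref{cond:link}, and let $\lambda\ge\lambda_0$, where $\lambda_0$ depends only on $\ell$ and $L$. With probability at least $1-p^{-2}$, the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:upper}
\|\what\bTheta-\bTheta_0\|_F^2\le4\lambda\left(\frac{sp\log p}{n}+s^2\right)
\end{equation}
for every choice of $T_1,\dots,T_n$ such that $d(\bTheta_0)\le s$.
\end{theorem}

Since $d(\bC_0)<s$ for all exposures, Theorem \ref{thm:rate} and Proposition \ref{prop:link} give the following.

\begin{corollary}\label{cor:targets}
With the corresponding $h$ and $\lambda$, the bound \eqref{eq:upper} holds for the co-occurrence matrix $\bC_0$ under Condition \ref{cond:sparse} alone, for the basis correlation matrix $\bR_0$ under Condition \ref{cond:copula}, and for the basis covariance matrix $\bOmega_0$ under Condition \ref{cond:count}.
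\end{corollary}

Spread over $sp$ entries, the root mean squared error is of order $\sqrt{(\log p)/n}+\sqrt{s/p}$. Thus the benefit of high dimension found by Cao, Lin, and Li (2019) persists when the data are reduced to single bits by an unknown normalization.

Errors of a fixed size can be confined to a number of taxa that does not depend on $p$. For this purpose, replace the objective $\|\bM\|_2$ in Section 3.1 by
\[
\nu_m(\bM)=\max_e\max_{|J|\le m}\sum_{e'\in J}|M_{ee'}|,
\]
the largest sum of $m$ absolute entries in a row. The program remains semidefinite and of polynomial size.

\begin{theorem}[Support recovery outside a small set]\label{thm:supp}
Assume Conditions \ref{cond:sparse} and \ref{cond:link}, and let $0<\delta<1$. Suppose that $n\ge C_1\delta^{-4}\log p$ and that the objective $\nu_m$ is used with an integer $m\ge C_1\delta^{-4}s$, where $C_1$ depends only on $\ell$ and $L$. With probability at least $1-p^{-2}$, for every choice of exposures there is a set $S$ of at most $2m$ taxa such that
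\[
|\tilde\theta_{ij}-\theta_{ij}^0|\le\delta\quad\text{for all distinct }i,j\notin S.
\]
In particular, outside $S$, keeping the entries with $|\tilde\theta_{ij}|>\delta$ gives no false edge and recovers, with its sign, every edge with $|\theta_{ij}^0|>2\delta$.
\end{theorem}

The set $S$ is not observed, and for fixed $\delta<1/10$ its order $s$ cannot be reduced for the target $\bR_0$. Indeed, suppose an estimate is accurate outside $S$ in the first model of Proposition \ref{prop:example} and outside $S'$ in the second. Then $S\cup S'$ contains at least $s-1$ taxa. Our last result shows that \eqref{eq:upper} is also sharp.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $2\le s\le p$ and $n\ge s\log p$, and let $\bTheta_0$ be either $\bC_0$ or $\bR_0$. For every estimator $\what\bTheta$ in Example \ref{ex:limit}, there is a model with a log-normal basis and i.i.d.\ pairs $(\bW_k,T_k)$ in which, with probability at least $1/4$, Condition \ref{cond:copula} holds with $\eta=10^{-3}$ and
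\[
\|\what\bTheta-\bTheta_0\|_F^2\ge c\left(\frac{sp\log p}{n}+s^2\right).
\]
Here $c>0$ is an absolute constant. If $s\le\sqrt p$ and $p$ exceeds an absolute constant, the statement without the term $s^2$ holds even for estimators that observe all $(\bW_k,T_k)$.
\end{theorem}

There are therefore two regimes. For large $p$ and $s\log p\le n\le p\log p/s$, measuring the absolute abundances would not improve the minimax rate obtained from the zeros. For larger $n$, the worst-case error from the zeros stays at order $s^2$, and further samples do not reduce it.

\section{Discussion}
We have shown that the pattern of zeros carries a sparse network of absolute abundances up to a squared error of order $s^2$, whatever mechanism sets the detection thresholds. We have also shown that the optimal rate is attainable in polynomial time. The model has one exposure per sample, and its essential structure is that greater exposure never makes a detected taxon disappear.

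The results have several limitations. A dependency graph is more restrictive than the weak covariance sparsity allowed by Cao, Lin, and Li (2019). For exactly observed positive compositions, their approximation error $s/p$ is smaller than ours and holds for every entry; Proposition \ref{prop:example} rules out such a guarantee here. The constants for $\bR_0$ and $\bOmega_0$ depend on $\eta$, and we have not tracked this dependence for rare taxa. The lower bound concerns presence--absence data, and we do not claim that the term $s^2$ is necessary under Condition \ref{cond:count}. Finally, this study is theoretical. The sorting program has order $n^2p+p^2$ variables, and fast solvers and a practical calibration of $\lambda$ remain to be developed.

\appendix
\numberwithin{equation}{section}
\section*{Appendix: Proofs}
\addtocounter{section}{1}
\setcounter{equation}{0}
Constants denoted by $C$ may change between appearances and depend at most on $\ell$ and $L$.

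\subsection{Proofs of Propositions \ref{prop:ident} and \ref{prop:example}}
Proposition \ref{prop:ident} follows from Theorem \ref{thm:rate}, whose proof does not use it. Take $n$ independent copies of either model and let $n\to\infty$ with $p$ fixed. By the law of large numbers, $\bC_0$ converges in probability to $(Ec_{ij}(T))$ in the first model and to $(Ec'_{ij}(T'))$ in the second. The estimator \eqref{eq:est} has the same law in both. It lies within distance $Cs$ of each limit with probability at least $3/4-o(1)$. These two events intersect for large $n$, and the triangle inequality gives the claim.

For Proposition \ref{prop:example}, observe that $\log(TW_j')=2(\ve_j+U)=2\log(TW_j)$ for $j\le s$. Hence the indicators agree. The variables $2\ve_j+U$ have variance 5 and covariance 1.

\subsection{Proof of Proposition \ref{prop:link}}
Uncorrelated blocks of a Gaussian vector are independent, which gives Condition \ref{cond:sparse}. To construct $h$, we show in each case that the map from parameters to moments is a smooth injection with nonsingular Jacobian on an open set. Its inverse is then smooth on the open image. We multiply the required coordinate of the inverse by a smooth cutoff that is compactly supported in this image and equals one on the image of the compact parameter set specified by $\eta$. Extending by zero gives $h$, and every summand in \eqref{eq:target} equals the required parameter.

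Under Condition \ref{cond:copula}, the map is
\[
(u,v,\rho)\mapsto\bigl(u,v,\Phi_2(\Phi^{-1}(u),\Phi^{-1}(v);\rho)\bigr)
\]
on $(0,1)^2\times(-1,1)$, where $\Phi$ and $\Phi_2$ are the univariate and bivariate standard normal distribution functions. The derivative of the last coordinate in $\rho$ is the bivariate normal density, which is positive. The map therefore has the required properties.

Under Condition \ref{cond:count}, let $\phi_{\mu,v}$ be the $N(\mu,v)$ density. With $\kappa=\kappa_j$, $\mu=\mu_j+\log t$, and $v=\omega_{jj}^0$,
\begin{equation}\label{eq:pois}
F_{ja}(t)-F_{j,a+1}(t)=\frac{1}{a!}\int e^{ay}e^{-e^y}\kappa\phi_{\mu,v}(y)\,dy,\quad a=1,2,3.
\end{equation}
Regard the right side as a map on $\{\kappa>0,\mu\in\mathbb{R},v>0\}$. Let $g$ be either the difference of two functions $\kappa\phi_{\mu,v}$ with distinct parameters, or the derivative of $\kappa\phi_{\mu,v}$ in a nonzero parameter direction. In both cases, $g$ has the sign of a nonzero polynomial of degree at most two. The function $\pm e^y\prod_{y_0}(e^y-e^{y_0})$, where $y_0$ runs over the sign changes of $g$, is a linear combination of $e^y,e^{2y},e^{3y}$. For one choice of the leading sign, its product with $g$ is positive almost everywhere. The three integrals $\int e^{ay}e^{-e^y}g(y)\,dy$ thus cannot all vanish, so \eqref{eq:pois} is injective with nonsingular Jacobian.

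Next, with $\psi(y)=1-\exp(-te^y)$, we have $G_{ij}(t)=\kappa_i\kappa_jE\psi(Y_i)\psi(Y_j)$. By Gaussian integration by parts, its derivative in $\omega_{ij}^0$ is $\kappa_i\kappa_jE\psi'(Y_i)\psi'(Y_j)>0$. Hence the map from the six marginal parameters and $\omega_{ij}^0$ to the six quantities \eqref{eq:pois} and $G_{ij}(t)$ has the required properties. These seven quantities are linear in the arguments of $h$, which completes the proof.

\subsection{Maximal Inequalities}
\begin{lemma}\label{lem:max}
Let $V_1,\dots,V_m$ be independent, nondecreasing, right-continuous processes with values in $[0,1]$, and let $\|\ba\|_2=1$. Then
\[
Q=\sup_{t\ge0}\max_{0\le q\le m}\Bigl|\sum_{e\le q}a_e\{V_e(t)-EV_e(t)\}\Bigr|
\]
satisfies $E\exp(Q^2/2)\le C$.
\end{lemma}

\begin{proof}
By right-continuity, the supremum may be taken over rational $t$. Let $\sigma_e$ be independent random signs. Symmetrization and the identity $V_e(t)=\int_0^1I(V_e(t)>u)\,du$ give
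\[
EQ\le2\int_0^1E\sup_{t,q}\Bigl|\sum_{e\le q\colon V_e(t)>u}\sigma_ea_e\Bigr|\,du.
\]
Fix $u$ and the processes. The sum has sub-Gaussian increments for the distance $(\sum_{e\in A\triangle B}a_e^2)^{1/2}$ between index sets $A$ and $B$, and the diameter is at most one. A nested family of sets has an $\epsilon$-cover of size at most $1+\epsilon^{-2}$. Our index sets are intersections of members of two nested families, so they have an $\epsilon$-cover of size at most $(1+2\epsilon^{-2})^2$. Dudley's entropy bound gives $EQ\le C$.

Replacing $V_e$ changes $Q$ by at most $|a_e|$. The bounded differences inequality yields $P(Q>EQ+x)\le e^{-2x^2}$, and the claim follows by integration. Both tools can be found in Boucheron, Lugosi, and Massart (2013).
\end{proof}

An \emph{item} $e$ is either a coordinate $(j,a)$, with path $Z_e=Z_{ja}$, or a pair $\{i,j\}$ of distinct taxa, with path $Z_e=Z_{i1}Z_{j1}$. There are at most $\ell p^2$ items, and all their paths are nondecreasing with values in $[0,1]$. A family of items is \emph{separated} if the taxa of different members are distinct and nonadjacent in the dependency graph. The paths in a separated family are mutually independent.

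Put $F_e(t)=EZ_e(t)$. For given exposures and a doubly stochastic $\bPi$, define
\[
\xi_{ke}=Z_e^{(k)}(T_k)-F_e(T_k),\qquad\zeta_e=\max_{r\le n}\Bigl|\frac1n\sum_{q\le r}\sum_{k=1}^n\pi_{kq}\xi_{ke}\Bigr|.
\]
Let $\bxi_k$ collect the $\xi_{ke}$ over the $\ell p$ coordinates, and put $\bM^0=n^{-1}\sum_k\bxi_k\bxi_k^T$.

\begin{lemma}\label{lem:noise}
Under Condition \ref{cond:sparse}, there is an event of probability at least $1-p^{-2}$ on which the following bounds hold for all exposures and all doubly stochastic $\bPi$. For every set $J$ of coordinates,
\begin{equation}\label{eq:single}
\sum_{e\in J}\zeta_e^2+\|\bM^0_{JJ}\|_2\le C\Bigl(s+\frac{|J|\log p}{n}\Bigr).
\end{equation}
For every graph $H$ on the taxa with degrees at most $d$,
\begin{equation}\label{eq:pairs}
\sum_{e\in H}\zeta_e^2\le Cd\Bigl(s+\frac{p\log p}{n}\Bigr).
\end{equation}
For every separated family $\cF$, with $\bXi_\cF=(\xi_{ke})_{k\le n,e\in\cF}$,
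\begin{equation}\label{eq:sep}
\sum_{e\in\cF}\zeta_e^2+\frac1n\|\bXi_\cF\|_2^2\le C\Bigl(1+\frac{|\cF|\log p}{n}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We begin with \eqref{eq:sep}. For each $m$, fix a $1/2$-net of the unit sphere of $\mathbb{R}^m$ with at most $5^m$ points. For an ordered separated family of size $m$ and a net point $\ba$, let $Q_k$ be the variable of Lemma \ref{lem:max} for sample $k$. The $Q_k$ are independent and do not involve the exposures. Markov's inequality gives
\[
P\Bigl(\frac1n\sum_kQ_k^2>C+\frac{2x}{n}\Bigr)\le e^{-x}.
\]
There are at most $(5\ell p^2)^m$ choices of an ordered family and a net point. Take $x=m\log(10\ell p^4)$. Except on an event of probability at most $\sum_{m\ge1}(2p^2)^{-m}\le p^{-2}$, all choices satisfy
\begin{equation}\label{eq:Q}
\frac1n\sum_kQ_k^2\le C\Bigl(1+\frac{m\log p}{n}\Bigr).
\end{equation}
Since $|\sum_ea_e\xi_{ke}|\le Q_k$ and $\|\bXi_\cF\|_2\le2\max_\ba\|\bXi_\cF\ba\|_2$, this bounds the second term in \eqref{eq:sep}.

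The first term is convex in $\bPi$, so by Birkhoff's theorem we may assume that $\bPi$ is a permutation matrix. Let it give sample $k$ the rank $q_k$. Let $r_e$ attain the maximum in $\zeta_e$, and put $x_e=n^{-1}\sum_{k\colon q_k\le r_e}\xi_{ke}$. Order $\cF$ by decreasing $r_e$. Each set $\{e\colon r_e\ge q_k\}$ is then an initial segment, so for every net point,
\[
\ba^T\bx=\frac1n\sum_k\sum_{e\colon r_e\ge q_k}a_e\xi_{ke}\le\frac1n\sum_kQ_k.
\]
Now $(\sum_e\zeta_e^2)^{1/2}=\|\bx\|_2\le2\max_\ba\ba^T\bx$, and \eqref{eq:Q} proves \eqref{eq:sep}.

For the other bounds, we split into independent families, as in Janson (2004). A coordinate fails to be separated from at most $\ell s-1$ other coordinates. Greedy coloring therefore partitions $J$ into at most $\ell s$ separated families. Summing \eqref{eq:sep} over them gives \eqref{eq:single}, because $\bXi_J\bXi_J^T=\sum_\cF\bXi_\cF\bXi_\cF^T$. Likewise, an edge of $H$ fails to be separated from at most $2sd-1$ other edges. Partitioning $H$ into at most $2sd$ separated families and using $|H|\le dp/2$ gives \eqref{eq:pairs}.
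\end{proof}

\subsection{Sorting and Isotonic Regression}
The next two lemmas are deterministic. Relabel the samples so that $T_1\le\dots\le T_n$. This affects neither the form of the program nor the bounds in Lemma \ref{lem:noise}. Write $f_{ke}=F_e(T_k)$, and define the sorting error of an item by
\[
b_e=\frac1n\sum_{k,r}\pi_{kr}|f_{ke}-f_{re}|.
\]
Let $\bff_k$ and $\bb$ collect $f_{ke}$ and $b_e$ over the coordinates. The point $\bPi=\bI$, $\by_{kr}=I(k=r)\bff_k$, $\bM=\bM^0$ is feasible, because $\bff_k$ is coordinatewise nondecreasing in $k$.

\begin{lemma}\label{lem:sort}
For every feasible point of \eqref{eq:major}--\eqref{eq:lmi} and every set $J$ of coordinates,
\[
\|\bb_J\|_2\le2\|\bM_{JJ}\|_2^{1/2}+2\|\bM^0_{JJ}\|_2^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $(K,R)$ be a random pair with $P(K=k,R=r)=\pi_{kr}/n$. Both marginals are uniform. In this proof, expectations and $L^2$ norms refer to this pair only. Fix a vector $\bw\ge\mathbf{0}$, and put $u_k=\bw^T\bff_k$ and $V=\bw^T\by_{KR}/\pi_{KR}$.

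Constraint \eqref{eq:major} with $A=\{1,\dots,q\}$ gives $E\{VI(R\le q)\}\le E\{VI(K\le q)\}$. Since
\[
u_k=u_n-\sum_{q<n}(u_{q+1}-u_q)I(k\le q)
\]
and the increments are nonnegative, we obtain $E(Vu_R)\ge E(Vu_K)$. Also $Eu_R^2=Eu_K^2$, and hence $\|V-u_R\|_{L^2}\le\|V-u_K\|_{L^2}$.

For each $(k,r)$, the coordinates of $\bff_k-\bff_r$ are all nonnegative or all nonpositive. Therefore
\begin{align*}
\bw^T\bb=E|u_K-u_R|&\le2\|V-u_K\|_{L^2}\\
&\le2\|V-\bw^T\bz_K\|_{L^2}+2\|\bw^T\bxi_K\|_{L^2}\\
&\le2(\bw^T\bM\bw)^{1/2}+2(\bw^T\bM^0\bw)^{1/2},
\end{align*}
where the last step uses \eqref{eq:lmi}. Taking $\bw$ equal to $\bb$ on $J$ and zero elsewhere completes the proof.
\end{proof}

From now on, $b_e$ and $\zeta_e$ are evaluated at $\what\bPi$. Put $\alpha_j=\sum_{a\le\ell}(b_{(j,a)}+\zeta_{(j,a)})$.

\begin{lemma}\label{lem:plug}
Under Condition \ref{cond:link}, $|\tilde\theta_{ij}-\theta_{ij}^0|\le C_*(\alpha_i+\alpha_j+\zeta_{\{i,j\}})$ for all $i\ne j$, where $C_*$ depends only on $\ell$ and $L$.
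\end{lemma}

\begin{proof}
Fix an item $e$. Let $x_r=\sum_k\hat\pi_{kr}Z_e^{(k)}(T_k)$, and let $\hat f_{re}\in[0,1]$ be its isotonic fit. Write $\Sigma_x$, $\Sigma_{\hat f}$, and $\Sigma_f$ for the partial sums of $x_r$, $\hat f_{re}$, and $f_{re}$, as functions on $\{0,\dots,n\}$. Since $x_r-f_{re}=\sum_k\hat\pi_{kr}(\xi_{ke}+f_{ke}-f_{re})$, we have $|\Sigma_x-\Sigma_f|\le n(\zeta_e+b_e)$.

We now use the argument of Marshall (1970). The function $\Sigma_{\hat f}$ is the greatest convex minorant of $\Sigma_x$, while $\Sigma_f-n(\zeta_e+b_e)$ is a convex minorant. It follows that
\begin{equation}\label{eq:marshall}
|\Sigma_{\hat f}-\Sigma_f|\le n(\zeta_e+b_e).
\end{equation}

Let $\bv_r$ and $\hat\bv_r$ be the true and fitted values at rank $r$ of the $2\ell+1$ items that enter $\theta_{ij}^0$. Then
\[
h(\hat\bv_r)-h(\bv_r)=\sum_eg_{re}(\hat f_{re}-f_{re}),\qquad g_{re}=\int_0^1\partial_eh\{(1-\tau)\bv_r+\tau\hat\bv_r\}\,d\tau.
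\]
For each $\tau$, the argument of $\partial_eh$ stays in the unit cube and is coordinatewise nondecreasing in $r$. Hence $|g_{re}|\le L$ and $\sum_r|g_{r+1,e}-g_{re}|\le(2\ell+1)L$. Summation by parts and \eqref{eq:marshall} give
\[
\frac{1}{|\mathcal{I}|}\Bigl|\sum_{r\in\mathcal{I}}g_{re}(\hat f_{re}-f_{re})\Bigr|\le4(2\ell+3)L(\zeta_e+b_e).
\]
Finally, an increment of $Z_{i1}Z_{j1}$ is nonnegative and at most the sum of the increments of its factors. Thus $b_{\{i,j\}}\le b_{(i,1)}+b_{(j,1)}$, and summing over the items proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
Work on the event of Lemma \ref{lem:noise}, and put $\beta=s+p\log p/n$. Since $\bM^0$ belongs to a feasible point, \eqref{eq:single} gives $\|\what\bM\|_2\le\|\bM^0\|_2+1\le C\beta$. Lemma \ref{lem:sort} and \eqref{eq:single} then give $\sum_j\alpha_j^2\le C\beta$. By Lemma \ref{lem:plug} and \eqref{eq:pairs}, every graph $H$ with degrees at most $d$ satisfies
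\begin{equation}\label{eq:restricted}
2\sum_{\{i,j\}\in H}(\tilde\theta_{ij}-\theta_{ij}^0)^2\le Cd\sum_j\alpha_j^2+C\sum_{e\in H}\zeta_e^2\le C_0d\beta.
\end{equation}

Let $\bDelta=\what\bTheta-\bTheta_0$ and $\hat d=d(\what\bTheta)$, so that $d(\bDelta)\le\hat d+s$. Compare the objective in \eqref{eq:est} at $\what\bTheta$ and at $\bTheta_0$, and apply \eqref{eq:restricted} to the support of $\bDelta$. This yields
\begin{align*}
\|\bDelta\|_F^2&\le2\sum_{i\ne j}(\tilde\theta_{ij}-\theta_{ij}^0)\Delta_{ij}+\lambda\{\pen(s)-\pen(\hat d)\}\\
&\le\tfrac12\|\bDelta\|_F^2+2C_0(\hat d+s)\beta+\lambda\{\pen(s)-\pen(\hat d)\}.
\end{align*}
Because $\hat ds\le(\hat d^2+s^2)/2$, we have $(\hat d+s)\beta\le\frac32\{\pen(\hat d)+\pen(s)\}$. For $\lambda\ge\lambda_0=3C_0$, it follows that $\|\bDelta\|_F^2\le4\lambda\pen(s)$, which is \eqref{eq:upper}.

\subsection{Proof of Theorem \ref{thm:supp}}
Work on the same event. Put $\epsilon=s/m+(\log p)/n$, so that $\epsilon\le2\delta^4/C_1\le1$ for $C_1\ge2$. For $|J|\le m$, \eqref{eq:single} gives $\|\bM^0_{JJ}\|_2\le Cm\epsilon$. Since $|\xi_{ke}|\le1$, for any signs $\sigma_{e'}$,
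\[
\sum_{e'\in J}\sigma_{e'}M^0_{ee'}=\frac1n\sum_k\xi_{ke}\sum_{e'\in J}\sigma_{e'}\xi_{ke'}\le(m\|\bM^0_{JJ}\|_2)^{1/2}\le Cm\sqrt\epsilon.
\]
As $m\sqrt\epsilon\ge1$, we obtain $\|\what\bM_{JJ}\|_2\le\nu_m(\what\bM)\le\nu_m(\bM^0)+1\le Cm\sqrt\epsilon$. Lemma \ref{lem:sort} and \eqref{eq:single} now give
\[
\sum_{e\in J}(b_e+\zeta_e)^2\le Cm\sqrt\epsilon\quad\text{whenever }|J|\le m.
\]
Let $\delta'=\delta/\{(2\ell+1)C_*\}$. For large $C_1$, the right side is less than $m\delta'^2$. Hence fewer than $m$ coordinates have $b_e+\zeta_e>\delta'$. Place their taxa in $S$.

Next, choose a maximal separated family $\cF$ among the pairs with $\zeta_e>\delta'$. By \eqref{eq:sep}, $|\cF|\delta'^2\le C(1+|\cF|\log p/n)$, so $|\cF|\le2C/\delta'^2$ for large $C_1$. Add to $S$ the taxa of $\cF$ and their neighbors. This adds at most $2s|\cF|\le m$ taxa, again for large $C_1$. By maximality, every pair with $\zeta_e>\delta'$ meets $S$. For $i,j\notin S$, Lemma \ref{lem:plug} therefore bounds the error by $C_*(2\ell+1)\delta'=\delta$.

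\subsection{Proof of Theorem \ref{thm:lower}}
We first obtain the term $s^2$ from the two models of Proposition \ref{prop:example}, constructed on one probability space. By Markov's inequality, with probability at least $0.98$, fewer than $n/4$ of the $U_k$ have $|U_k|>3$. On this event, the detection probabilities at the ranks in $\mathcal{I}=\{r\colon n/4<r\le3n/4\}$ lie in $[\Phi(-3),\Phi(3)]$. Hence Condition \ref{cond:copula} holds in both models with $\eta=10^{-3}$.

In the first model, both targets vanish off the diagonal. In the second, for distinct $i,j\le s$, the correlation is $1/5$ and
\[
c_{ij}(e^u)=\int_0^{1/5}\frac{\exp[-u^2/\{5(1+\rho)\}]}{2\pi\sqrt{1-\rho^2}}\,d\rho\ge\frac{e^{-u^2/5}}{10\pi}.
\]
On the event above, the squared distance between the targets of the two models is thus at least a constant times $s(s-1)$. The data coincide, so any estimate has squared error at least $cs^2$ for one of them. For at least one model, this happens with probability at least $0.49$.

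Since $sp\log p/n\le p$, the theorem is proved when $s>\sqrt p$ or $p$ is bounded. Assume now that $s\le\sqrt p$ and that $p$ is large. Set $T_k=1$, and allow the estimator to observe the $\bW_k$.

Put $d=s-1$, $q=\lfloor p/(2d)\rfloor\ge\lfloor\sqrt p/2\rfloor$, and $N=d^2q\ge sp/8$. Form $d$ left groups and $d$ right groups of $q$ taxa each, and join every left group to every right group by a perfect matching. This gives $(q!)^{d^2}\ge(q/e)^N$ bipartite graphs, each $d$-regular on these taxa and having $N$ edges. At most $2^Nq^{N/2}$ of them share more than $N/2$ edges with a given one. Greedy selection gives a collection $\mathcal{H}$ in which any two graphs share at most $N/2$ edges and, for large $p$,
\[
\log|\mathcal{H}|\ge N\log\frac{\sqrt q}{2e}\ge\frac{N\log p}{8}.
\]

Marcus, Spielman, and Srivastava (2015) proved that the edges of any $d$-regular bipartite graph with $d\ge2$ can be signed so that all eigenvalues of the signed adjacency matrix have absolute value at most $2\sqrt{d-1}$. For $d=1$, the eigenvalues are $\pm1$. So each $H\in\mathcal{H}$ has a signed $p\times p$ adjacency matrix $\bA_H$ with $\|\bA_H\|_2\le2\sqrt d$. Let
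\[
\log\bW\sim N_p(\mathbf{0},\bR_H),\qquad\bR_H=\bI+\gamma\bA_H,\qquad\gamma=\frac18\sqrt{\frac{\log p}{n}}.
\]
Then $\|\gamma\bA_H\|_2\le1/4$ and all detection probabilities equal $1/2$, so Condition \ref{cond:copula} holds.

Using $x-\log(1+x)\le x^2$ for $|x|\le1/4$, the Kullback--Leibler divergence of the $n$ samples from $n$ standard normal vectors is at most $n\gamma^2\|\bA_H\|_F^2/2=N(\log p)/64$. By Fano's inequality, every rule for identifying $H$ errs with probability at least $1/2$ for some $H\in\mathcal{H}$.

Two graphs in $\mathcal{H}$ differ in at least $N$ edges. On each such edge, the correlations differ by $\gamma$. The co-occurrences, which equal $\arcsin(\rho_{ij})/(2\pi)$, differ by at least $\gamma/(2\pi)$. For either target, applying Fano's bound to the rule that selects the nearest target shows that the squared error is at least $cN\gamma^2\ge c'sp\log p/n$ with probability at least $1/2$ for some $H$. Taking the larger of the two lower bounds completes the proof.

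\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Aitchison, J. (1982), ``The Statistical Analysis of Compositional Data,'' \emph{Journal of the Royal Statistical Society, Series B}, 44, 139--177.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013), \emph{Concentration Inequalities}, Oxford University Press.
\item Cao, Y., Lin, W., and Li, H. (2019), ``Large Covariance Estimation for Compositional Data via Composition-Adjusted Thresholding,'' \emph{Journal of the American Statistical Association}, 114, 759--772. arXiv:1601.04397.
\item Connor, E. F., and Simberloff, D. (1979), ``The Assembly of Species Communities: Chance or Competition?'' \emph{Ecology}, 60, 1132--1140.
\item Fan, J., Liao, Y., and Mincheva, M. (2013), ``Large Covariance Estimation by Thresholding Principal Orthogonal Complements,'' \emph{Journal of the Royal Statistical Society, Series B}, 75, 603--680.
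\item Fan, J., Liu, H., Ning, Y., and Zou, H. (2017), ``High Dimensional Semiparametric Latent Graphical Model for Mixed Data,'' \emph{Journal of the Royal Statistical Society, Series B}, 79, 405--421.
\item Flammarion, N., Mao, C., and Rigollet, P. (2019), ``Optimal Rates of Statistical Seriation,'' \emph{Bernoulli}, 25, 623--653.
\item Fogel, F., Jenatton, R., Bach, F., and d'Aspremont, A. (2013), ``Convex Relaxations for Permutation Problems,'' in \emph{Advances in Neural Information Processing Systems 26}.
\item Friedman, J., and Alm, E. J. (2012), ``Inferring Correlation Networks from Genomic Survey Data,'' \emph{PLoS Computational Biology}, 8, e1002687.
\item Gabow, H. N. (1983), ``An Efficient Reduction Technique for Degree-Constrained Subgraph and Bidirected Network Flow Problems,'' in \emph{Proceedings of the 15th ACM Symposium on Theory of Computing}.
\item He, Y., Liu, P., Zhang, X., and Zhou, W. (2021), ``Robust Covariance Estimation for High-Dimensional Compositional Data with Application to Microbial Communities Analysis,'' \emph{Statistics in Medicine}, 40. arXiv:2004.09018.
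\item Hopkins, S. B., and Li, J. (2018), ``Mixture Models, Robustness, and Sum of Squares Proofs,'' in \emph{Proceedings of the 50th ACM Symposium on Theory of Computing}.
\item Janson, S. (2004), ``Large Deviations for Sums of Partly Dependent Random Variables,'' \emph{Random Structures and Algorithms}, 24, 234--248.
\item Kaul, A., Davidov, O., and Peddada, S. D. (2016), ``Analysis of High Dimensional Compositional Data Containing Structural Zeros with Applications to Microbiome Data,'' arXiv:1605.06193.
\item Kothari, P. K., Steinhardt, J., and Steurer, D. (2018), ``Robust Moment Estimation and Improved Clustering via Sum of Squares,'' in \emph{Proceedings of the 50th ACM Symposium on Theory of Computing}.
\item Mao, C., Pananjady, A., and Wainwright, M. J. (2020), ``Towards Optimal Estimation of Bivariate Isotonic Matrices with Unknown Permutations,'' \emph{The Annals of Statistics}, 48. arXiv:1806.09544.
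\item Marcus, A. W., Spielman, D. A., and Srivastava, N. (2015), ``Interlacing Families I: Bipartite Ramanujan Graphs of All Degrees,'' \emph{Annals of Mathematics}, 182, 307--325.
\item Marshall, A. W. (1970), Discussion of Barlow and van Zwet's paper, in \emph{Nonparametric Techniques in Statistical Inference}, ed.\ M. L. Puri, Cambridge University Press.
\item Molstad, A. J., Ekvall, K. O., and Suder, P. M. (2024), ``Direct Covariance Matrix Estimation with Compositional Data,'' \emph{Electronic Journal of Statistics}, 18. arXiv:2212.09833.
\item Ramsay, J. O. (1991), ``Kernel Smoothing Approaches to Nonparametric Item Characteristic Curve Estimation,'' \emph{Psychometrika}, 56, 611--630.
\item Shah, R. D., Frot, B., Thanei, G.-A., and Meinshausen, N. (2020), ``Right Singular Vector Projection Graphs: Fast High Dimensional Covariance Matrix Estimation under Latent Confounding,'' \emph{Journal of the Royal Statistical Society, Series B}, 82. arXiv:1811.01076.
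\item Yoon, G., Carroll, R. J., and Gaynanova, I. (2020), ``Sparse Semiparametric Canonical Correlation Analysis for Data of Mixed Types,'' \emph{Biometrika}, 107, 609--625.
\item Zhang, J., and Stout, W. (1999), ``Conditional Covariance Structure of Generalized Compensatory Multidimensional Items,'' \emph{Psychometrika}, 64, 129--152.
\item Zhang, S., Wang, H., and Lin, W. (2023), ``CARE: Large Precision Matrix Estimation for Compositional Data,'' arXiv:2309.06985.
\end{list}
\end{document}
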